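# Exact Capacity and Basins of Multilayer Hetero-Associative Exponential Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agliari, Barra, Ladiana and Lepre introduced a network of $L$ layers of $N$ binary neurons and argued, in a Gaussian approximation, that it stores about $e^{N\rho_L}$ associations. We determine its capacity rigorously, with matching upper and lower bounds. A given pattern is a fixed point up to $(1+o(1))\,\Gamma_Le^{N\rho_L}/\log N$ stored patterns, with an explicit constant $\Gamma_L$ and a Gaussian transition window. All patterns are fixed points simultaneously up to the scale $2^{LN/2}/\sqrt{LN}$. For corrupted cues we find the exact capacity exponent of the full dynamics, with any number of sweeps and any corruption level in each layer. It differs from both exponents proposed earlier. There is no critical cue overlap: the capacity is exponential for every common overlap $r>0$, and it equals the Shannon limit for all $r\le m^*$, where $m^*>0.957$. The converse at high load rests on a coupling of the landscape with a Gaussian field on the hypercube, in which the dynamics stops after $O(\log^4N)$ flips.

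## 1. Introduction

A capacity theorem has two halves: recall succeeds below some load, and fails above it. For exact storage of a given pattern in Hopfield's network [1] both halves are known, with threshold $N/(2\log N)$ [2,3]. Higher-order couplings give polynomial capacities [4], and exponential interactions give exponential ones. The latter go back to Chiueh and Goodman [5], with a bidirectional version in [6] and a study of corrupted inputs in [7]. Chou [8] showed that sphere packing limits the exponent of any binary memory, and that a tuned Kanerva memory attains the limit. For cues of overlap $r$ that limit is

$$I(r)=\tfrac{1+r}{2}\log(1+r)+\tfrac{1-r}{2}\log(1-r)$$

per neuron. For the exponential Hopfield model, Demircigil et al. [9] proved one-step recovery of all patterns at rates below $I(r)/2$. Lucibello and Mézard [10] computed thresholds for continuous neurons through the random energy model [11]. Their basin criterion concerns the first update, and they conjecture that it is tight for the whole dynamics. Albanese et al. [12] gave a signal-to-noise analysis of the binary model.

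Agliari, Barra, Ladiana and Lepre [13] extended that analysis to $L$ coupled layers. Their main result is that a given pattern is stable up to a load of exponential order $e^{N\rho_L}$, where

$$\rho_L=L\,I(m^*)+L(L-1)(1-m^{*2})$$

and $m^*$ is the positive root of $m=\tanh(2(L-1)m)$. For corrupted cues they propose two exponents, called annealed and typical, and argue for the annealed one. Each vanishes at a critical overlap $r_c>0$, equal to $0.32$ and $0.57$ respectively when $L=2$.

**The gap: two moments do not determine recall.** The calculation in [13] replaces each local field by a Gaussian variable. As its authors point out, their error bound does not cover loads below capacity, and their analysis is restricted to one update. Three effects are left out. Fields at different neurons are correlated. At moderate loads the variance is dominated by patterns too rare to occur in the sample. Finally, a wrong first update does not exclude recovery later.

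**This paper.** We keep the energy and the update rule of [13] and account for all three effects.

1. The fixed-point threshold is $(1+o(1))\Gamma_Le^{N\rho_L}/\log N$, and we find the limit law in the transition window (Theorem 4). We also find the threshold and limit law for all patterns at once (Theorem 5).

2. For cues of overlap $r$, the exact capacity exponent of the full dynamics is

$$
\alpha_L(r)=\begin{cases}L\,I(r),&0\le r\le m^*,\\ \rho_L-L(L-1)(1-r^2),&m^*\le r\le1.\end{cases}\tag{1}
$$

If the layers have different overlaps $r_1,\dots,r_L$, the exponent is $\alpha_L(\bar r)$, where $\bar r^{\,2}$ is the mean of $r_ar_b$ over pairs of layers. Clamped layers are allowed (Theorem 6).

Below this exponent one sweep suffices, and further sweeps do not raise it. This is the analogue, for the present network, of the conjecture in [10].

The saddle point $m^*$ and the rate $\rho_L$ are from [13]. That dependence between fields affects the prefactor was noted for one layer in [12]. The two branches of (1) reflect the known transition between extreme-dominated and Gaussian sums of random exponentials [14,15]. Our bound on the number of flips is modelled on the logarithmic length of adaptive walks in uncorrelated landscapes [16].

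**Outline and notation.** Sections 2 and 3 define the network, Section 4 describes the noise, and Sections 5 and 6 contain the theorems. The longer proofs are in the appendices. Throughout, $L\ge2$ is fixed, $N\to\infty$, and the number $P$ of patterns satisfies $N^{-1}\log P\to\alpha\in[0,\infty)$. We write "w.h.p." for "with probability tending to one". The positive constants $c,C$ do not depend on $N$. The standard Gaussian density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$.

## 2. The model

A neuron is a pair $v=(i,a)$ of a site $i\le N$ and a layer $a\le L$. Let $V$ be the set of neurons. The patterns $\xi^1,\dots,\xi^P$ are independent and uniform in $\{\pm1\}^V$. Configurations are multiplied coordinatewise, and $u^A$ denotes $u$ with the neurons of $A$ reversed. With $B=\binom L2$, put

$$m^a(u)=\frac1N\sum_iu_i^a,\qquad\Theta(\mathbf m)=\sum_{a<b}m^am^b,\qquad Y(u)=N\bigl[\Theta(\mathbf m(u))-B\bigr],\qquad f=e^Y.$$

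The energy of [13] is $\mathcal H(\sigma)=-N\sum_\mu f(\xi^\mu\sigma)$.

**Reduction to the diagonal.** If $t^2=L^{-1}\sum_a(m^a)^2$, then

$$\Theta(\mathbf m)\le Bt^2,\qquad\sum_aI(m^a)\ge L\,I(t).\tag{2}$$

The first inequality follows from $Bt^2-\Theta=\frac12\sum_{a<b}(m^a-m^b)^2$, and is strict unless all $m^a$ agree. The second is Jensen's inequality, since $I(m)=\sum_{k\ge1}m^{2k}/(2k(2k-1))$ is convex in $m^2$. For uniform $u$ and each of the $(N+1)^L$ attainable vectors $\mathbf m$,

$$(N+1)^{-L}e^{-N\sum_aI(m^a)}\le\mathbb P(\mathbf m(u)=\mathbf m)\le e^{-N\sum_aI(m^a)}.\tag{3}$$

Write $T(y)=\mathbb P(Y(u)\ge y)$ and $y_t=-NB(1-t^2)$. By (2) and (3), locally uniformly in $t\in(0,1)$,

$$T(y_t)=e^{-NLI(t)+o(N)}.\tag{4}$$

Moreover, given $Y\ge y_t$, the vector $\mathbf m$ lies within any fixed distance of $\pm t\mathbf 1$ except with exponentially small probability.

**Constants.** The function $R(t)=LI(t)+2B(1-t^2)$ has derivative $L[\operatorname{artanh}t-2(L-1)t]$. It therefore decreases strictly on $[0,m^*]$ and increases strictly on $[m^*,1]$. We have $\rho_L=R(m^*)$ and

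$$\alpha_L(r)=R(\min\{r,m^*\})-2B(1-r^2).$$

This function is continuous and strictly increasing. Set

$$\alpha^*=LI(m^*),\qquad x^*=2(L-1)m^*,\qquad q=\frac1{\cosh x^*}=\sqrt{1-m^{*2}},\qquad\kappa=\frac{1-q}{m^*}.$$

For $L=2$ one has $m^*\approx0.9575$, $\alpha^*\approx1.181$ and $\rho_2\approx1.347$. The root $m^*$ increases with $L$.

## 3. Local field and update rule

For $v=(i,a)$, the local field $h_v$ of [13] is given by

$$X_v(\sigma):=\sigma_vh_v(\sigma)=\sum_\mu\psi_v(\xi^\mu\sigma),\qquad\psi_v(u)=\tfrac12\bigl[f_i(u)-f_i(u^v)\bigr],$$

where $f_i(u)=f(u)\exp\bigl(-N^{-1}\sum_{b<b'}u_i^bu_i^{b'}\bigr)$. Indeed, in the cavity notation of [13], $f_i=\exp(\hat E+\sum_bu_i^bF^b)$, and the half-difference produces their factor $\sinh$. We call $\psi_v(\xi^\mu\sigma)$ the *vote* of pattern $\mu$. The field $h_v$ does not depend on $\sigma_v$.

From the definitions,

$$\psi_v(u^v)=-\psi_v(u),\qquad\psi_v(-u)=\psi_v(u),\tag{5}$$

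$$f_i=f\cdot\bigl(1+O(N^{-1})\bigr),\qquad f(u^v)=f(u)\exp\Bigl(-2u_v\sum_{b\ne a}m^b(u)\Bigr).\tag{6}$$

By (5), the vote of a uniform pattern has a symmetric law. By (6), for fixed $\epsilon>0$ and large $N$,

$$|\psi_v|\le Cf,\qquad\text{and}\qquad u_v\psi_v(u)\ge c_\epsilon f(u)\ \text{ whenever }\sum_{b\ne a}m^b(u)\ge\epsilon.\tag{7}$$

The second statement says that such a pattern pushes $\sigma_v$ towards its own bit.

The dynamics is Algorithm 1 of [13]. A *sweep* visits each site once. The order may change between sweeps and is independent of the patterns and the cue, so we regard it as fixed. When site $i$ is visited, the neurons $(i,a)$ are simultaneously set to the signs of their fields. Thus $v$ flips if $X_v<0$. The convention for ties will not matter.

We also allow some layers, but not all, to be *clamped* at their initial values. The others are *free*. A state is a *fixed point* if $X_v>0$ for all $v\in V$.

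## 4. Signal and noise

### 4.1. The signal

At $\sigma=\xi^1$, the vote of the first pattern is the same at every neuron:

$$\psi_v(\mathbf 1)=\mu_1+O(N^{-1}),\qquad\mu_1=\tfrac12\bigl(1-e^{-2(L-1)}\bigr).$$

### 4.2. The noise

To prevent very rare patterns from dominating the estimates, we use the truncated second moment

$$U(y)=\mathbb E\min\{1,e^{2(Y(u)-y)}\}.$$

**Lemma 1.** *Let $u^1,\dots,u^n$ be independent and uniform. For every $\epsilon>0$, $y\in\mathbb R$ and $r\in[0,1]$,*

$$\mathbb P\Bigl(\Bigl|\sum_{j\le n}\psi_v(u^j)\Bigr|\ge\epsilon e^y\Bigr)\le C_\epsilon\,nU(y),\qquad U(y_r)\le(N+1)^Le^{-N\alpha_L(r)}.$$

*Proof.* Apply a union bound to the votes larger than $\epsilon e^y$ in modulus. By symmetry the truncated votes are centred, so Chebyshev's inequality applies to their sum. The total is at most $n\,\mathbb E\min\{1,\psi_v^2\epsilon^{-2}e^{-2y}\}$, and (7) gives the first claim.

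By (2) and (3), each $\mathbf m$ contributes at most $\exp\bigl(-N[LI(t)+2B(r^2-t^2)_+]\bigr)$ to $U(y_r)$. The bracket increases for $t\ge r$ and equals $R(t)-2B(1-r^2)$ for $t\le r$. Its minimum is $\alpha_L(r)$. ∎

Let $s_N^2=\mathbb Ef(u)^2$, and let $\pi$ be the probability measure on $\{\pm1\}^V$ proportional to $f^2$.

**Lemma 2.** *We have*

$$s_N^2=c_Le^{-N\rho_L}\bigl(1+O(N^{-1/5})\bigr),\qquad c_L=\frac{2}{\sqrt{(1-2(L-1)q^2)(1+2q^2)^{L-1}}}.$$

*For every $\epsilon>0$, the $\pi$-probability that $\mathbf m$ is at distance at least $\epsilon$ from $\{\pm m^*\mathbf 1\}$ is at most $CN^Le^{-cN\epsilon^2}$.*

When $\alpha>\alpha^*$, the sample contains exponentially many patterns with overlaps near $\pm m^*\mathbf 1$. The noise is then jointly Gaussian over a whole neighbourhood of a given state.

**Proposition 3.** *Let $\alpha>\alpha^*$, and let $\sigma$ be independent of $\xi^2,\dots,\xi^P$. On an enlarged probability space there is a centred Gaussian field $(G(A))_{A\subseteq V}$ with*

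$$\mathbb E\,G(A)G(A')=q^{|A\triangle A'|}$$

*such that w.h.p., for all $v$ and all $A$ with $|A|\le\log^5N$,*

$$\Bigl|\frac{2}{s_N\sqrt{P-1}}\sum_{\mu\ge2}\psi_v(\xi^\mu\sigma^A)-\bigl[G(A)-G(A\triangle v)\bigr]\Bigr|\le N^{-1/8}.$$

Lemma 2 and Proposition 3 are proved in Appendix A.

## 5. Storage capacity

**Theorem 4.** *Let*

$$P_c=\Gamma_L\frac{e^{N\rho_L}}{\log N},\qquad\Gamma_L=\frac{(1-e^{-2(L-1)})^2}{4m^{*2}}\sqrt{(1-2(L-1)q^2)(1+2q^2)^{L-1}}.$$

*For fixed $\epsilon>0$, the probability that $\xi^1$ is a fixed point tends to $1$ if $P\le(1-\epsilon)P_c$, and to $0$ if $P\ge(1+\epsilon)P_c$. If $(P/P_c-1)\sqrt{\log N}\to t\in\mathbb R$, it tends to $\Phi\bigl(-t/(\sqrt2\,\kappa)\bigr)$.*

*Proof.* If $\alpha<\rho_L=\alpha_L(1)$, apply Lemma 1 with $r=1$ and take a union bound over the neurons.

Otherwise $\alpha>\alpha^*$, and Proposition 3 applies at $\sigma=\xi^1$. Write $G(\{v\})=qG(\emptyset)+m^*\eta_v$. The covariance formula shows that $G(\emptyset)$ and the $\eta_v$ are independent standard Gaussians. Set $b_N=2\psi_v(\mathbf 1)/(s_N\sqrt{P-1})$. Then w.h.p.

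$$\frac{2\min_vX_v(\xi^1)}{s_N\sqrt{P-1}}=b_N+(1-q)G(\emptyset)-m^*\max_v\eta_v+O(N^{-1/8}).$$

The maximum of $LN$ independent standard Gaussians is $\sqrt{2\log N}+o(1)$ in probability. Hence

$$\mathbb P(\xi^1\text{ is a fixed point})=\Phi\Bigl(\frac{b_N-m^*\sqrt{2\log N}}{1-q}\Bigr)+o(1).$$

Since $\Gamma_L=2\mu_1^2/(m^{*2}c_L)$, Lemma 2 gives

$$b_N=m^*\sqrt{2\log N}\,\sqrt{P_c/P}\,\bigl(1+O(N^{-1/5})\bigr).$$

All three claims follow. ∎

Numerically $\Gamma_2\approx0.201$ and $\Gamma_3\approx0.241$, and $\Gamma_L\to1/4$. The load estimate of [13], at per-neuron error $1/N$ and with the prefactor as printed there, has constants $0.041$, $0.016$ and asymptotically $\frac14(2\pi)^{-L/2}$.

Part of the difference comes from the normalisation of the Laplace integral. The rest comes from the shared term $G(\emptyset)$, which gives any two stability variables the limiting correlation $(1-q)/2$. Even with the correct variance, a union bound loses a factor $2/(1+q)$ in the load.

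**All patterns at once.** Simultaneous stability is limited by a different mechanism, namely pairs of almost identical patterns.

**Theorem 5.** *If $P\sim t\,2^{LN/2}/\sqrt{LN}$ with $t>0$, the probability that every pattern is a fixed point tends to $e^{-t^2}$.*

*Proof.* Call $\{\mu,\nu\}$ *adjacent* if $\xi^\nu=\pm(\xi^\mu)^v$ for some $v$. In that case $X_v(\xi^\nu)=-X_v(\xi^\mu)$ by (5), so one of the two is not a fixed point.

A pair is adjacent with probability $p=2LN\,2^{-LN}$, and $\binom P2p\to t^2$. These events are pairwise independent, and each is independent of the family indexed by the pairs disjoint from it. For such events the Chen–Stein bound [17, Theorem 1] reads

$$\bigl|\mathbb P(\text{no adjacent pair})-e^{-\binom P2p}\bigr|\le CP^3p^2\to0.$$

It remains to exclude other causes of instability. By (4), we can fix $\epsilon>0$ with $T(-2\epsilon N)\le2^{-4LN/5}$. A union bound over triples shows that w.h.p. each $\mu$ has at most one $\nu\ne\mu$ with $Y(\xi^\nu\xi^\mu)\ge-2\epsilon N$. By (7), each $X_v(\xi^\mu)$ then contains at most one vote from another pattern that exceeds $e^{-\epsilon N}$ in modulus.

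The votes truncated at $e^{-\epsilon N}$ are centred, with total variance at most $CPs_N^2$. This is exponentially small, because $\rho_L\ge LI(0.95)>\frac L2\log2$. By Bernstein's inequality, their sum exceeds $1/10$ in modulus with probability at most $\exp(-e^{cN})$. So w.h.p. this happens for no pair $(\mu,v)$.

Consider the one remaining vote $\psi_v(u)$, where $u=\xi^\nu\xi^\mu$. If the pair is not adjacent, then $u^v\ne\pm\mathbf 1$. Either some layer of $u^v$ has $|m^a|\le1-2/N$, or two constant layers have opposite signs. In both cases $B-\Theta=\sum_{a<b}(1-m^am^b)\ge2(L-1)/N$. Therefore $\psi_v(u)\ge-\frac12e^{-2(L-1)}-o(1)$, and

$$X_v(\xi^\mu)\ge\tfrac12-e^{-2(L-1)}-\tfrac1{10}-o(1)>0.\qquad∎$$

## 6. Basins of attraction

Fix $r_1,\dots,r_L\in[0,1]$. The initial state is $\sigma^0=\zeta\xi^1$, where the signs $\zeta_i^a$ are independent of each other and of the patterns, with mean $r_a$. Define

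$$\bar r=\Bigl(B^{-1}\sum_{a<b}r_ar_b\Bigr)^{1/2}.$$

We say that *recall succeeds* if the free layers agree with $\xi^1$ from some time on. There is no limit on the number of sweeps.

**Theorem 6.** *Statements (i)–(iii) hold for every choice of clamped layers.*

*(i) If $\alpha<\alpha_L(\bar r)$, then w.h.p. recall succeeds and is complete after the first sweep.*

*(ii) If $\alpha>\max\{\alpha_L(\bar r),\alpha^*\}$, then w.h.p. recall fails, and the dynamics makes only $O(\log^4N)$ flips in total.*

*(iii) If $\alpha_L(\bar r)<\alpha<\alpha^*$, then with probability bounded away from zero the free layers settle on a wrong stored pattern during the first sweep.*

*(iv) If all layers are free and $r_a=r$ for all $a$, then w.h.p. recall fails for every $\alpha>\alpha_L(r)$.*

*Proof of (i).* Choose $0<r'<\bar r$ with $\alpha<\alpha_L(r')$. Define the *straight path* $\tau_0,\dots,\tau_N$ from $\sigma^0$ to $\xi^1$ as follows: $\tau_k$ agrees with $\xi^1$ on the free neurons at the first $k$ sites of the first sweep, and with $\sigma^0$ elsewhere. This path is independent of the other patterns.

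Its overlaps with $\xi^1$ are nondecreasing in $k$. So for any fixed $\epsilon>0$, w.h.p. they are at least $r_a-\epsilon$ throughout. Since $\bar r>0$, at least two of the $r_a$ are positive. For small $\epsilon$ it follows that, along the whole path, $Y(\xi^1\tau_k)\ge y_{r'}$ and every sum $\sum_{b\ne a}m^b$ exceeds a positive constant.

By (7), pattern 1 pushes every neuron towards $\xi^1$ with strength at least $ce^{y_{r'}}$. By Lemma 1, the other patterns match this strength for some $k$ and $v$ with probability at most

$$CN^{L+2}Pe^{-N\alpha_L(r')}\to0.$$

Outside this event, the dynamics follows the path and stays at $\tau_N$. ∎

For (ii), consider the *Gaussian walk* in the field $G$ of Proposition 3. It starts from $A=\emptyset$ and uses the same schedule as the network. At each visited site it simultaneously reverses those free neurons $v$ for which $G(A\triangle v)>G(A)$. A step that changes $A$ is a *move*.

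**Proposition 7.** *W.h.p. the Gaussian walk makes at least one and fewer than $\lceil\log^4N\rceil$ moves, all at different sites, and every comparison it ever makes satisfies $|G(A\triangle v)-G(A)|>m^*N^{-1/9}$.*

The proof is in Appendix B.

*Proof of (ii).* Since $\alpha>\alpha_L(\bar r)\ge\rho_L-2B(1-\bar r^2)$, the noise scale

$$s_N\sqrt{P-1}=e^{N(\alpha-\rho_L)/2+o(N)}$$

is exponentially larger than $e^{y_{\bar r}}$. W.h.p. the votes of pattern 1 are at most $e^{y_{\bar r}+o(N)}$ in modulus at all states within distance $\log^5N$ of $\sigma^0$.

By Proposition 3, the normalised stability variables at these states are therefore within $2N^{-1/8}$ of $G(A)-G(A\triangle v)$. This error is smaller than the margin in Proposition 7. By induction on the steps, the network makes exactly the same flips as the Gaussian walk.

If some free layer has $r_a<1$, it starts w.h.p. at distance of order $N$ from its target and cannot reach it. Otherwise the free layers start on the target, and the first move, which is never undone, takes them off it. ∎

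Part (iii) is proved in Appendix C.

*Proof of (iv).* By (ii), we may assume $\alpha_L(r)<\alpha\le\alpha^*$. Then $LI(r)<\alpha<L\log2$, and we use the classical strong converse argument for channel coding [18].

Generate the cue from $\xi^M$, with $M$ uniform in $\{1,\dots,P\}$. By exchangeability this does not change the probability of recall. Let $\mathcal D(\sigma^0)$ be any estimate of $\xi^M$ computed from the cue and the patterns, for example the limit state when there is one.

Given $\xi^M$, the observed cue has probability $2^{-LN}\Lambda$, where $\Lambda=\prod_v(1+r\zeta_v)$. By the law of large numbers, $N^{-1}\log\Lambda\to LI(r)$. Fix $\beta\in(LI(r),\alpha)$.

Since $\alpha<L\log2$, there is a constant $k$ with $P^k2^{-LN(k-1)}\to0$. So w.h.p. no configuration occurs $k$ times among the patterns. For any such family of patterns,

$$\mathbb P\bigl(\mathcal D(\sigma^0)=\xi^M,\ \Lambda\le e^{N\beta}\bigr)\le\frac1P\sum_\sigma\ \sum_{\mu:\,\xi^\mu=\mathcal D(\sigma)}2^{-LN}e^{N\beta}\le\frac{ke^{N\beta}}P\to0.\qquad∎$$

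The last argument applies to every estimator. For $r\le m^*$, one sweep of the network therefore achieves the best exponent that any retrieval procedure can achieve.

## 7. Discussion

**Comparison with the earlier exponents.** For $L=2$ and equal overlaps, the values are as follows.

| $r$ | 0.2 | 0.3 | 0.5 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| annealed [13] | −0.266 | −0.043 | 0.391 | 0.796 | 1.171 | 1.347 |
| typical [13] | −0.573 | −0.473 | −0.153 | 0.327 | 0.967 | 1.347 |
| exact, $\alpha_2(r)$ | 0.040 | 0.091 | 0.262 | 0.541 | 0.989 | 1.347 |

The typical exponent $\rho_L-L(L-1)(1-r^2)$ is correct precisely for $r\ge m^*$, and is too small otherwise. The annealed exponent is too small for weak cues. At $r=0.5$, $0.7$ and $0.9$ it exceeds the Shannon limit.

The simulations in [13] give a rough check. For $(L,N,P)=(3,30,3.5\times10^4)$, $(2,128,2000)$ and $(3,128,600)$, they report transitions at $r\approx0.47$, $0.21$–$0.24$ and $0.2$–$0.3$. The last two lie below the annealed critical overlaps. Solving $\alpha_L(r)=N^{-1}\log P$ gives $0.47$, $0.24$ and $0.18$.

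**Recalling a missing layer.** Suppose that $L-1$ layers are given exactly and the target layer is initialised at random. Then $\bar r=\sqrt{1-2/L}$. This is less than $m^*$, because $q^2<1/(2(L-1))$ (Appendix A). The capacity exponent is therefore $LI(\sqrt{1-2/L})$, which is about $0.532$ for $L=3$ and zero for $L=2$. Clamping the cue layers does not change it.

**Behaviour above capacity.** If the network starts at $\xi^1$ with $\alpha>\rho_L$, its overlaps stay at $1-O(N^{-1}\log^4N)$ forever. The error-function decay predicted in [13] therefore does not describe a sequential sweep at large $N$. A high final overlap is also no evidence of retrieval in this regime, since a random initial state is retained just as well.

**Limitations and outlook.** For unequal overlaps or clamped layers, part (iii) shows only that the failure probability stays bounded away from zero, and the single value $\alpha=\alpha^*$ is not treated. This determines the capacity exponent, but we have not proved that the failure probability tends to one there. All results are asymptotic and concern independent patterns with random corruption. Correlated patterns and adversarial cues are not covered.

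## Appendix A. The Gaussian landscape

### Proof of Lemma 2

Let $\mathcal R(\mathbf m)=\sum_aI(m^a)+2(B-\Theta(\mathbf m))$. By (2), its minimum is $\rho_L$, attained only at $\pm m^*\mathbf 1$. The Hessian there is $(q^{-2}+2)\,\mathrm{Id}-2\,\mathbf 1\mathbf 1^{\mathsf T}$. Its eigenvalues are $q^{-2}-2(L-1)$, once, and $q^{-2}+2$, with multiplicity $L-1$.

The first eigenvalue is the derivative at $m^*$ of $\operatorname{artanh}t-2(L-1)t$. This function is strictly convex on $[0,1)$ and vanishes at $0$ and $m^*$, so the eigenvalue is positive. By compactness,

$$\mathcal R(\mathbf m)-\rho_L\ge c\operatorname{dist}(\mathbf m,\{\pm m^*\mathbf 1\})^2.\tag{8}$$

Within distance $N^{-2/5}$ of either minimiser, Stirling's formula shows that the lattice point $\mathbf m$ contributes

$$\Bigl(\frac2N\Bigr)^L\Bigl(\frac N{2\pi q^2}\Bigr)^{L/2}e^{-N\mathcal R(\mathbf m)}\bigl(1+O(N^{-2/5})\bigr)$$

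to $s_N^2$. The cubic Taylor remainder of $N\mathcal R$ there is $O(N^{-1/5})$, and the lattice spacing is $2/N$. Comparison with the Gaussian integral gives $q^{-L}(\det\operatorname{Hess}\mathcal R)^{-1/2}e^{-N\rho_L}(1+O(N^{-1/5}))$ for each of the two minimisers. By (3) and (8) the other points are negligible. The same two bounds give the tail estimate for $\pi$. ∎

### Proof of Proposition 3

We use Yurinskii's coupling in the following form [19, Chapter 10, Theorem 10]. Let $Z_1,\dots,Z_n$ be independent centred vectors in $\mathbb R^D$, let $\delta>0$, and put $b=D\delta^{-3}\sum_j\mathbb E|Z_j|^3$. On an enlarged space there is a centred Gaussian vector $\Xi$, with the same covariance as $\sum_jZ_j$, such that

$$\mathbb P\Bigl(\Bigl|\sum_jZ_j-\Xi\Bigr|>3\delta\Bigr)\le C_0\,b\,\bigl(1+|\log b|/D\bigr).$$

Here $C_0$ is universal.

**Step 1: truncation.** The configurations $\xi^\mu\sigma$, $\mu\ge2$, are independent and uniform. The number of pairs $(A,v)$ under consideration is $D=\exp(O(\log^6N))$. Put

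$$\tilde\psi_v=\psi_v\,\mathbb 1\bigl\{|\psi_v|\le\exp\bigl(y_{m^*}+N(\alpha-\alpha^*)/4\bigr)\bigr\}.$$

Both $\tilde\psi_v$ and $\psi_v-\tilde\psi_v$ are centred. Where the latter is nonzero, (7) forces $\Theta(\mathbf m)\ge Bm^{*2}+c$. Lemma 2 then gives

$$\mathbb E(\psi_v-\tilde\psi_v)^2\le e^{-cN}s_N^2.\tag{9}$$

By Chebyshev's inequality and a union bound, w.h.p. the truncation changes each of the $D$ normalised sums by at most $1/N$.

Since $s_N\sqrt{P-1}=\exp(y_{m^*}+N(\alpha-\alpha^*)/2+o(N))$, each normalised truncated vote is at most $e^{-cN}$ in modulus. Each normalised sum has bounded variance. The vectors $Z_\mu$ of these votes thus satisfy $\sum_\mu\mathbb E|Z_\mu|^3\le CD^{3/2}e^{-cN}$. Yurinskii's coupling with $\delta=1/N$ gives a Gaussian vector $\Xi$ that is w.h.p. within $4/N$ of the original normalised sums in every coordinate.

**Step 2: the covariance.** Let $\pi^+$ be obtained from $\pi$ by replacing $u$ with $-u$ whenever $\sum_am^a(u)<0$. The functions

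$$g_{A,v}(u)=2\tilde\psi_v(u^A)/f(u)$$

are even, so the covariance of $\Xi$ is their Gram matrix in $L^2(\pi^+)$.

We couple $u\sim\pi^+$ with a vector $u'$ of independent signs of mean $m^*$. Draw $u'$, and independently draw $\mathbf m$ from its law under $\pi^+$. In each layer of $u'$, reverse a set of spins chosen uniformly among the smallest sets that produce the overlap $m^a$. The resulting $u$ has law $\pi^+$, because both laws are invariant under permutations within layers and give $\mathbf m$ the same distribution.

For $|A|\le\log^5N+1$, compare

$$\chi_A=\frac{f(u^A)}{f(u)}\qquad\text{and}\qquad\phi_A=\exp\Bigl(-x^*\sum_{v\in A}u'_v\Bigr).$$

Reversing $A$ preserves the uniform measure, so $\mathbb E\chi_A^2=1$. Since $\mathbb P(u'_v=\pm1)=e^{\pm x^*}/(2\cosh x^*)$, we have $\mathbb Ee^{-x^*u'_v}=q$ and $\mathbb Ee^{-2x^*u_v'}=1$. Hence, for all subsets $A,A'$ of $V$,

$$\mathbb E\,\phi_A\phi_{A'}=q^{|A\triangle A'|}.\tag{10}$$

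Let $\mathcal E$ be the event that both $\mathbf m$ and $\mathbf m(u')$ lie within $N^{-1/3}$ of $m^*\mathbf 1$. Tilting by $\phi_A^2$ only reverses the means of $u'$ on $A$. So Lemma 2 and Hoeffding's inequality give $\mathbb E[\phi_A^2;\mathcal E]\ge1-1/N$.

Given $(u',\mathbf m)$ in $\mathcal E$, the vectors $u$ and $u'$ agree on $A$ except with probability $O(|A|N^{-1/3})$. When they agree, repeated use of (6) gives $\chi_A=\phi_A\exp(O(|A|N^{-1/3}))$. Both variables are nonnegative, so $\mathbb E\chi_A\phi_A\ge1-CN^{-1/3}\log^5N$. Both have norm one, so

$$\|\chi_A-\phi_A\|_2^2\le CN^{-1/3}\log^5N.$$

Together with (6) and (9), this yields

$$\bigl\|g_{A,v}-(\phi_A-\phi_{A\triangle v})\bigr\|_2\le CN^{-1/6}\log^{5/2}N.\tag{11}$$

**Step 3: the field.** Let $W$ be an isonormal Gaussian process on the $L^2$ space of the pair $(u,u')$, and set $G(A)=W(\phi_A)$. By (10), $G$ has the required covariance. The vector $(W(g_{A,v}))$ has the law of $\Xi$, so we may join the two constructions and take these vectors to be equal.

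By (11) and a Gaussian union bound over $D$ coordinates, w.h.p.

$$\max_{A,v}\bigl|\Xi_{A,v}-G(A)+G(A\triangle v)\bigr|\le N^{-1/7}.$$

With Step 1 this proves the proposition. ∎

## Appendix B. The Gaussian walk stops

We prove Proposition 7. Only free neurons are considered in this appendix.

### Local coordinates

Put $\eta_\emptyset(A)=G(A)$ and, for $w\notin J$,

$$\eta_{J\cup\{w\}}(A)=\bigl[\eta_J(A\triangle w)-q\,\eta_J(A)\bigr]/m^*.$$

The covariance of $G$ is a product over neurons, and this is the Gram–Schmidt procedure in each factor. So for fixed $A$ the $\eta_J(A)$ are independent standard Gaussians, and

$$G(A\triangle S)=\sum_{J\subseteq S}q^{|S\setminus J|}(m^*)^{|J|}\eta_J(A).\tag{12}$$

Let $\mathcal F_S$ be generated by $(G(A'))_{A'\subseteq S}$. For $A\subseteq S$, formula (12) shows that $\mathcal F_S$ is determined by $(\eta_J(A))_{J\subseteq S}$. This gives the following property.

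**(F)** If $S$ is deterministic and $A\subseteq S$ is $\mathcal F_S$-measurable, then given $\mathcal F_S$ the variables $\eta_J(A)$ with $J\not\subseteq S$ are independent standard Gaussians.

Call $z(A)=\kappa G(A)$ the *level*. Then

$$G(A\triangle v)-G(A)=m^*\bigl[\eta_v(A)-z(A)\bigr],$$

so $v$ flips when $\eta_v(A)>z(A)$. A *near-tie* is a comparison with $|\eta_v(A)-z(A)|\le\delta:=N^{-1/9}$. A move is *single* if it flips just one neuron $w$. In that case

$$
\begin{aligned}
z(A\triangle w)&=z(A)+(1-q)\bigl[\eta_w(A)-z(A)\bigr],\\
\eta_w(A\triangle w)-z(A\triangle w)&=-\bigl[\eta_w(A)-z(A)\bigr],\\
\eta_v(A\triangle w)&=q\,\eta_v(A)+m^*\eta_{\{v,w\}}(A)\qquad(v\ne w).
\end{aligned}\tag{13}
$$

A site is *used* once a move has occurred there. We first study the *restricted walk*, which skips used sites, and then show that the restriction has no effect. Let $A_k$ be its state after $k$ moves, and $z_k=z(A_k)$. Set

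$$K=\lceil\log^4N\rceil,\qquad\bar\Phi(\lambda)=\frac{\log^2N}{N}.$$

Then $\lambda\sim\sqrt{2\log N}$ and $\varphi(\lambda)\le2\lambda\bar\Phi(\lambda)$.

### Step 1: reaching level $\lambda$

Number the sites in the order of the first sweep, and for this step prolong that sweep over infinitely many new sites. The law of the resulting process does not depend on $N$. By (F) and (12), $(z_k)$ is a Markov chain.

A move from level $z$ fails to be single with probability at most $L^2\bar\Phi(z)$. Given that it is single, $\eta_w$ is a standard Gaussian conditioned to exceed $z$. For $z\ge1$, it exceeds $z+1/z$ with probability at least a constant $c_0>0$. By (13), a single move from such a level always raises $z$, and with probability at least $c_0$ it raises $z^2$ by at least $2(1-q)$.

Consider the chain that uses only the single-move kernel, started at or above a constant $z_\circ\ge1$. Its $z_k^2$ dominates $z_\circ^2$ plus $2(1-q)$ times a sum of $k$ independent Bernoulli$(c_0)$ variables. For large $z_\circ$, this chain satisfies $\sum_kL^2\,\mathbb E\bar\Phi(z_k)\le1/2$. The true chain can be coupled to it until the first move that is not single. Hence, from any level at least $z_\circ$, the event

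$$\mathcal S=\bigl\{\text{all but finitely many moves are single, and }\liminf_k z_k/\sqrt k\ge c\bigr\}$$

has probability at least $1/2$.

The chain reaches $[z_\circ,\infty)$ almost surely from every level. Indeed, below $z_\circ$ a step is a move with probability at least $\bar\Phi(z_\circ)$, so (12) gives $\mathbb E[\,|z_{k+1}|\mid z_k]\le q|z_k|+C$ there. By Fatou's lemma, a trajectory that stays below $z_\circ$ almost surely visits some bounded interval infinitely often. From a bounded interval, one move exceeds $z_\circ$ with probability bounded below.

Thus $\mathcal S$ has probability at least $1/2$ from every level. It is shift-invariant, so Lévy's zero–one law gives $\mathbb P(\mathcal S)=1$.

Let $k_1\ge1$ be the least index after which all moves are single, and let $k_2$ be the first index with $z_{k_2}\ge\lambda$. Then w.h.p. $k_1<k_2\le C_1\log N$ for a constant $C_1$. We record three consequences.

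First, below level $\lambda$ the expected wait for a move is at most $N/\log^2N$. By Markov's inequality, w.h.p. move $k_2$ occurs within the first $N$ steps. So it occurs during the actual first sweep.

Second, at a level $z\le\lambda$, a near-tie has conditional probability at most $C\delta\lambda\bar\Phi(z)$. This is at most $C\delta\lambda$ times the conditional probability of a move. The expected number of near-ties up to move $\min\{k_2,\lceil C_1\log N\rceil\}$ is therefore $O(\delta\lambda\log N)=o(1)$.

Third, w.h.p. the following holds for all $k<k_2$:

$$|\eta_{\{v,w\}}(A_k)|\le\kappa\lambda/2\tag{14}$$

whenever $w$ flips in move $k+1$ and $v\ne w$ lies at the site of one of the moves $1,\dots,k+1$. By (F), these variables are independent of the past and of the singleton coordinates that decide the move. So they are standard Gaussians, and only $O(\log^2N)$ of them arise for $k\le C_1\log N$.

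### Step 2: above level $\lambda$

Return to $N$ sites and allow all sweeps. Call $(i,k)$ a *test* if $k<K$, the restricted walk makes at least $k$ moves, $z_k\ge\lambda$, and site $i$ is still unused after $k$ moves.

Let $A_k^{(i)}$ be the state after $k$ moves of the restricted walk that skips site $i$ from the outset, or its final state if it makes fewer moves. At a test, $A_k=A_k^{(i)}$, since earlier visits to $i$ changed nothing. Property (F) applies to $A_k^{(i)}$, with $S$ the set of neurons away from site $i$.

The expected number of tests at which an event occurs can therefore be bounded using independent Gaussians, with at most $NK$ terms. In the table, $w$ is a neuron at site $i$, and the coordinates are evaluated at $A_k$.

| Event at a test | Bound on the expected number |
|---|---|
| two neurons at site $i$ have $\eta_w>\lambda$ | $CNK\bar\Phi(\lambda)^2=o(1)$ |
| $\eta_w>\lambda$ and $\lvert\eta_{\{v,w\}}\rvert>\kappa\lambda/2$ for some $v\ne w$ at site $i$ or at a used site | $CNK^2\bar\Phi(\lambda)\bar\Phi(\kappa\lambda/2)=o(1)$ |
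| $\lvert\eta_w-z_k\rvert\le\delta$ | $CNK\delta\varphi(\lambda)=o(1)$ |
| $\eta_w>2\lambda$ | $CNK\bar\Phi(2\lambda)=o(1)$ |
| $0<\eta_w-z_k\le\log^{-3}N$ | $CNK\varphi(\lambda)\log^{-3}N=o(K)$ |

W.h.p. the first four events never occur, and the last occurs at most $K/4$ times. By induction, any moves numbered $k_2+1,\dots,K$ are then single, raise the level, and satisfy (14).

Suppose the walk made $K$ moves. At least $K/2$ of those after $k_2$ would each raise the level by at least $(1-q)\log^{-3}N$, giving $z_K\ge c\log N$. But (13) and the fourth row give $z_K\le2\lambda=O(\sqrt{\log N})$, a contradiction.

So the restricted walk makes fewer than $K$ moves. By Step 1 and the third row, it never meets a near-tie.

### Step 3: used sites stay unchanged

We claim that for every $k\ge k_1$ reached by the walk, every neuron $v$ at a used site satisfies

$$\eta_v(A_k)\le\max\{z_k,\lambda\}-1\qquad\text{or}\qquad\eta_v(A_k)<z_k-\delta.\tag{15}$$

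For $k=k_1$, the first alternative holds w.h.p. Indeed, the maximum of these variables in the prolonged sweep is finite, and its law does not depend on $N$.

Suppose (15) holds for $k$, and move $k+1$ flips $w$ alone. For $w$, the second alternative follows from (13) and the absence of near-ties. Any other $v$ at a used site, or at the site of $w$, has $\eta_v(A_k)\le\max\{z_k,\lambda\}$. Since $m^*\kappa=1-q$, equations (13) and (14) give

$$\eta_v(A_{k+1})\le q\max\{z_k,\lambda\}+\tfrac12(1-q)\lambda\le\max\{z_{k+1},\lambda\}-1$$

for large $N$. This proves (15).

A used site is revisited only after the first sweep, when $z_k\ge\lambda$. Then (15) gives $\eta_v(A_k)<z_k-\delta$, so the visit produces neither a flip nor a near-tie. The Gaussian walk therefore coincides with the restricted walk, and Proposition 7 follows. ∎

## Appendix C. Capture by a competing pattern

### Regularity of the tail

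**Lemma 8.** *Let $0<t<m^*$. There are constants $\epsilon_0,c,C>0$ such that, for large $N$ and all $y\le y'$ within $\epsilon_0N$ of $y_t$,*

$$T(y)\le U(y)\le CT(y),\qquad U(y')\le Ce^{-c(y'-y)}U(y).$$

*Proof.* Put $b=4Bt$ and $d=2L\operatorname{artanh}t$. Then $0<d<2b$, because $t<m^*$. Fix a small $\epsilon>0$. For $\mathbf m$ within $2\epsilon$ of $t\mathbf 1$, the shift $\mathbf m\mapsto\mathbf m+\frac2N\mathbf 1$ raises $Y$ by $b+O(\epsilon)$. By the ratio of consecutive binomial coefficients, it multiplies the probability of $\mathbf m$ by $e^{-d+O(\epsilon)}$.

Choose $\epsilon_0$ small. For $|y-y_t|\le2\epsilon_0N$, the statement after (4) shows that all but a vanishing fraction of $T(y)$ comes from within $\epsilon$ of $\pm t\mathbf 1$. Applying the shift and its inverse, and their mirror images near $-t\mathbf 1$, we obtain

$$T(y+b-C\epsilon)\ge e^{-d-C\epsilon}T(y),\qquad T(y-b-C\epsilon)\ge e^{d-C\epsilon}T(y).$$

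For small $\epsilon$, iteration and monotonicity give constants $0<\theta_1<\theta_2<2$ such that

$$C^{-1}e^{-\theta_2x}\le T(y+x)/T(y)\le Ce^{-\theta_1x}\tag{16}$$

whenever $x\ge0$ and both arguments are within $2\epsilon_0N$ of $y_t$.

Since $U(y)=\int_0^\infty2e^{-2x}T(y-x)\,dx$,

$$U(y)=\int_0^{\epsilon_0N}2e^{-2x}T(y-x)\,dx+e^{-2\epsilon_0N}U(y-\epsilon_0N).$$

The integral is at most $CT(y)$ by (16). For the last term, write $y=y_{t_1}$ and $y-\epsilon_0N=y_{t_2}$, where $0<t_2<t_1<m^*$. By Lemma 1 and (4), this term is at most

$$T(y)\exp\bigl(-N[R(t_2)-R(t_1)]+o(N)\bigr)=o(T(y)).$$

So $U\le CT$. The inequality $T\le U$ is immediate, and (16) now gives the last claim. ∎

### Proof of Theorem 6(iii)

Let $t\in(\bar r,m^*)$ solve $LI(t)=\alpha$. Fix a small $\gamma>0$, and choose $\hat y$ with $PU(\hat y)=\gamma$, which is possible since $U$ is continuous. By (4) and Lemma 8, $\hat y=y_t+o(N)$. The constants below do not depend on $\gamma$.

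**Candidates.** Fix one free layer, put $c_1=(1-t)/8$, and let $k_0$ be a large constant. Call $\mu\ge2$ a *candidate* if the following three conditions hold.

- $Y(\xi^\mu\sigma^0)\ge\hat y$.
- All overlaps of $\xi^\mu$ with $\sigma^0$ lie in $[t/2,(1+t)/2]$.
- For every $k\le N$, the states $\xi^\mu$ and $\sigma^0$ disagree in the fixed layer on at least $c_1(k-k_0)$ of the first $k$ sites visited.

Given the first condition, the second has probability $\frac12-o(1)$. Given the overlaps, the disagreements form a uniform subset of density at least $2c_1$. By Hoeffding's inequality for sampling without replacement [20], the third condition fails with probability at most $\sum_{k>k_0}e^{-2c_1^2k}\le1/3$. So $\mu$ is a candidate with probability at least

$$T(\hat y)/4\ge c\gamma/P.$$

Condition on $\sigma^0$ and on a candidate $\xi^\mu$. Let $\tau_0,\dots,\tau_N$ be the straight path from $\sigma^0$ to $\xi^\mu$. By (6), each corrected bit raises $Y$ by at least $t$. By (7), at $\tau_k$ pattern $\mu$ pushes every neuron towards $\xi^\mu$ with strength at least

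$$c_2\exp\bigl(\hat y+c_1t(k-k_0)_+\bigr).\tag{17}$$

**The patterns other than $1$ and $\mu$.** We need their total vote to be less than half of (17) at the neurons updated from $\tau_k$, for each $k<N$, and at all neurons at $\tau_N$. By Lemmas 1 and 8 and the monotonicity of $U$, this fails with probability at most

$$CP\sum_{k<N}U\bigl(\hat y+c_1t(k-k_0)_+\bigr)+CNP\,U\bigl(\hat y+c_1t(N-k_0)\bigr)\le C\gamma+o(1).$$

Also, one of these patterns is itself a candidate with probability at most $PT(\hat y)\le\gamma$.

**The first pattern.** The state $\sigma^0$ is uniform and independent of $\zeta$, so the conditioning does not change the law of $\zeta$. The overlap $m^a(\xi^1\tau_k)$ is thus an average of independent signs, with mean in $[-r_a,r_a]$. By Hoeffding's inequality, w.h.p. its modulus is at most $r_a+N^{-1/3}$ for all $a$ and $k$.

The votes of pattern 1 are then at most $e^{y_{\bar r}+o(N)}$ in modulus. This is exponentially smaller than (17), since $\bar r<t$. Moreover, $\xi^1$ equals $\xi^\mu$ in the fixed layer only if $\zeta=-1$ at all the disagreements. This has probability at most $2^{-2c_1N}$.

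**Conclusion.** Take $\gamma$ small. Given that $\mu$ is a candidate, with probability at least $1/2$ it is the only candidate, the dynamics follows its straight path and stops at $\tau_N$, and $\tau_N$ differs from $\xi^1$ in a free layer. These events are disjoint for different $\mu$. Their union has probability at least $(P-1)\cdot c\gamma/(2P)$, which is bounded away from zero. ∎
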